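# Exact convergence rate of range-constrained polynomial regression near a Hölder class

Claude

*Autonomous unpublished manuscript*

**Abstract** We study least squares over polynomials on $[-1,1]^s$ that obey the same bound as the regression function. The inputs are uniform, the outputs are bounded, and the number of coefficients is at most the sample size $n$. For regression functions within $L_2$ distance $\eta\le1$ of a Hölder ball of order $\alpha$, we determine the worst-case error up to constant factors, for all $s$ and $\alpha$. When $\eta=n^{-\alpha/(2\alpha+s)}$, the perturbation leaves the minimax rate unchanged, but the algorithm attains that rate if and only if $\alpha\le5/2$. For this $\eta$, its worst-case squared error decays more slowly than $n^{-4/\sqrt s}$ for every $\alpha$, even if an oracle chooses the degree. For $s\ge2$ we also find the order of the smallest relaxation of the bound that restores the minimax rate.

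**Keywords** learning theory, rate of convergence, lower bound, constrained approximation, oracle inequality

## 1 Introduction

The error of a regression algorithm is usually divided into a sample error and an approximation error. In 1982, Stone [1] found the optimal rate $n^{-2\alpha/(2\alpha+s)}$ for $\alpha$-smooth functions of $s$ variables. Cucker and Smale [2] bounded the sample error by covering numbers, and DeVore et al. [3] obtained lower bounds from entropy. Györfi et al. [4, Theorem 11.3] studied least squares over a linear space, followed by truncation. Its risk is bounded by a multiple of the best squared $L_2$ approximation error plus a dimension term. Mourtada et al. [5] removed the logarithm from that term.

In 2012, Xu, Zhang and Cao [6] imposed the bound before fitting. They assumed $|m|\le M/4$ for the regression function $m$, and minimized the empirical error over polynomials of coordinate degree $d$ with $|f|\le M/4$. Their Theorem 1 bounds the error by a term of order $d^s\log n/n$ plus $3\|Q_d(m)-m\|_{L_2}^2$, where $Q_d$ is a Jackson operator. They asked whether the logarithm in the resulting rate can be removed. It can, by the localization method of Koltchinskii [7].

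We are concerned with the other term. An estimate by the unconstrained $L_2$ approximation error would make the algorithm stable: moving a smooth $m$ by $\eta$ in $L_2$ would cost $O(\eta^2)$. Stability therefore depends on the price of the range constraint.

In the uniform norm this price is at most a factor of two, as shown by Després [8] and by Kirby and Shapero [9]. Integral norms behave differently. In 1996, Hu, Kopotun and Yu [10] proved that positive polynomial approximation in $L_p[-1,1]$ admits no estimate by the second modulus of smoothness. They obtained positive results for univariate Sobolev functions in [11]. Recently, Al-Ghattas [12] showed that tightening a correct convex constraint can increase the risk of least squares. These works show that a loss is possible. To our knowledge, its exact order near a smoothness class has not been determined.

In this paper we determine it for uniform inputs. Among bounded functions within $L_2$ distance $\eta$ of a Hölder ball of order $\alpha$, the largest squared error of constrained approximation has order
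$$d^{-2\alpha}+\sum_{j=0}^{2s}d^{-j}\eta^{8/(4+j)}.$$
The terms with $j\ge1$ are caused by the constraint. From this formula we obtain the exact learning rate. We also show that Theorem 1 of [6] fails for Jackson operators of order at least three, whatever constant replaces 3. The same examples rule out the $L_2$ version of the factor-two estimate, with any constant independent of the degree, which is stated as Corollary 2.1 in the March 2024 arXiv version of [9].

Our examples are truncated polynomials, a familiar device in constrained approximation (cf. [10]). Most of the work lies in showing that no example is worse. Section 2 states the upper bounds, Section 3 proves the lower bounds, and the Appendix proves the upper bounds.

## 2 The constrained algorithm and upper bounds for its convergence rate

Let $\nu$ be the uniform probability measure on $X=[-1,1]^s$, and let $\|\cdot\|$ be the norm of $L_2(\nu)$. The sample $\boldsymbol z=\{(x_i,y_i)\}_{i=1}^n$ consists of independent copies of $(x,y)$, where $x\sim\nu$. We take $M=4$ in the notation of [6], and assume that $|y|\le4$ and that $m(x)=\boldsymbol E(y\mid x)$ satisfies $|m|\le1$.

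Let $\mathcal H_d$ be the space of polynomials of degree at most $d$ in each variable. For $0\le\tau\le1$ put
$$\mathcal F_d^\tau=\{f\in\mathcal H_d:\ |f|\le1+\tau\text{ on }X\},\qquad b_d^\tau(m)=\min_{f\in\mathcal F_d^\tau}\|f-m\|,$$
$$f^\tau_{\boldsymbol z,d}=\arg\min_{f\in\mathcal F_d^\tau}\frac1n\sum_{i=1}^n(f(x_i)-y_i)^2.\tag{1}$$
We omit $\tau$ when it is zero. This case is the algorithm of [6]. In (1) the degree ranges over
$$\mathcal D_n=\{d\ge1:\ (d+1)^s\le n\},$$
so that the minimizer is almost surely unique.

Write $\alpha=k+\beta$, where $k\ge0$ is an integer and $0<\beta\le1$. Let $\|g\|_{C^\alpha}$ be the maximum of the uniform norms of the partial derivatives of order at most $k$ and the $\beta$-Hölder constants of those of order $k$. Fix $A\ge2$.

**Definition 1.** For $0\le\eta\le1$, the class $\Theta(\eta)$ consists of all $m$ with $|m|\le1$ such that $\|m-g\|\le\eta$ for some $g$ with $\|g\|_{C^\alpha(X)}\le A$. The class $\mathcal P(\eta)$ consists of all distributions as above with $m\in\Theta(\eta)$.

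The positive constants $c,C,n_0$, and those implied by $\asymp$, depend only on $s,\alpha,A$. Define
$$\Psi(d,\eta)=d^{-2\alpha}+\sum_{j=0}^{2s}d^{-j}\eta^{\frac8{4+j}},\qquad 
r_n(\eta)=n^{-\frac{2\alpha}{2\alpha+s}}+\sum_{j=0}^{2s}\eta^{\frac{8s}{(4+j)(s+j)}}\,n^{-\frac j{s+j}}.$$
Let $d_n=\lfloor c(nr_n)^{1/s}\rfloor$, with $c$ small enough that $d_n\in\mathcal D_n$ for $n\ge n_0$. Note that $d_n\to\infty$ uniformly in $\eta$. A term $ad^{-j}$ of $\Psi$, including the term with $j=2\alpha$, corresponds to the term $t=a^{s/(s+j)}n^{-j/(s+j)}$ of $r_n$. Since $ad_n^{-j}\asymp r_n(t/r_n)^{(s+j)/s}$, we have
$$\Psi(d_n,\eta)\asymp d_n^s/n\asymp r_n(\eta).\tag{2}$$

**Theorem 1.** Let $s\ge1$, $\alpha>0$ and $0\le\eta\le1$.

(a) For all $d\ge1$ and $m\in\Theta(\eta)$, we have $b_d(m)^2\le C\Psi(d,\eta)$.

(b) For $n\ge n_0$ and every distribution in $\mathcal P(\eta)$, we have $\boldsymbol E\|f_{\boldsymbol z,d_n}-m\|^2\le Cr_n(\eta)$.

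The case of most interest is a perturbation as large as the usual minimax accuracy. Set
$$\delta_n=n^{-1/(2\alpha+s)},\qquad \eta_n=\delta_n^\alpha,\qquad \tau_n^*=\min\{\delta_n^2,\ \eta_n^{2/(s+2)}\}.$$

**Proposition 1.** Let $\alpha\ge2$, $n\ge n_0$ and $d=\lceil1/\delta_n\rceil$. There is a constant $C_*$ such that, for $C_*\tau_n^*\le\tau\le1$ and every distribution in $\mathcal P(\eta_n)$,
$$\boldsymbol E\|f^\tau_{\boldsymbol z,d}-m\|^2\le Cn^{-2\alpha/(2\alpha+s)}.$$

## 3 Lower bounds for the convergence rate of the constrained algorithm

We now show that the estimates of Section 2 cannot be improved. The minimum over the degree stands inside the expectation, so the bounds apply to every rule for selecting a degree in $\mathcal D_n$.

**Theorem 2.** Let $s\ge1$, $\alpha>0$ and $0\le\eta\le1$.

(a) For each $d\ge1$ there is $m\in\Theta(\eta)$ with $b_d(m)^2\ge c\Psi(d,\eta)$.

(b) For each $n\ge n_0$ there is a distribution in $\mathcal P(\eta)$ with
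$$\boldsymbol E\min_{d\in\mathcal D_n}\|f_{\boldsymbol z,d}-m\|^2\ge c\,r_n(\eta).$$

**Corollary 1.** The minimax risk over $\mathcal P(\eta_n)$ has order $n^{-2\alpha/(2\alpha+s)}$. The worst-case risk of $f_{\boldsymbol z,d}$ over this class, with the best degree in $\mathcal D_n$, has order $n^{-\kappa}$, where
$$\kappa=\min_{j=0,1,\dots,2s}\ \frac1{s+j}\left(j+\frac{8\alpha s}{(4+j)(2\alpha+s)}\right).$$
The two orders agree if and only if $\alpha\le5/2$. Moreover, $\kappa<4/\sqrt s$ for every $\alpha$.

For example, if $s=4$ and $\alpha=6$, the two rates are $n^{-3/4}$ and $n^{-2/3}$.

**Theorem 3.** Let $s\ge2$ and $\alpha>5/2$. If $\tau_n/\tau_n^*\to0$, then
$$n^{\frac{2\alpha}{2\alpha+s}}\sup_{\mathcal P(\eta_n)}\boldsymbol E\min_{d\in\mathcal D_n}\|f^{\tau_n}_{\boldsymbol z,d}-m\|^2\longrightarrow\infty.$$

The proofs need two lemmas. The first is a standard use of the Jackson kernel. Let $\mathcal I_q$ be the partition of $X$ into products of the intervals $[\cos\frac{(l+1)\pi}q,\cos\frac{l\pi}q]$, $0\le l<q$.

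**Lemma 1.** There are polynomials $p_I\in\mathcal H_{2q}$, $I\in\mathcal I_q$, nonnegative on $X$, such that
$$p_I\ge1\text{ on }I,\qquad \sum_Ip_I\le C\text{ on }X,\qquad\int p_I\,d\nu\le C\nu(I).$$

*Proof.* Let $J(\theta)=\big(\frac{\sin(q\theta/2)}{q\sin(\theta/2)}\big)^4$ and $\theta_l=l\pi/q$. Define
$$p_l(\cos\theta)=(\pi/2)^4\big(J(\theta-\theta_l)+J(\theta+\theta_l)\big).$$
This is at least 1 for $\theta\in[\theta_l,\theta_{l+1}]$, and at most $C(1+q|\theta-\theta_l|)^{-4}$ for $\theta\in[0,\pi]$. Hence $\sum_lp_l\le C$ and $\int_{-1}^1p_l\le C(q^{-1}\sin\theta_l+q^{-2})$. The last expression is comparable to the length of the $l$th interval. Tensor products give the result. ∎

**Lemma 2.** Let $|m|\le1$ and $y=m(x)+\xi$, where $\xi$ is a symmetric random sign independent of $x$. There is a constant $d_*$ such that, for all integers $d_0\ge d_*$, all $n\ge2^s$ and $0\le\tau\le1$,
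$$\boldsymbol E\min_{d\in\mathcal D_n}\|f^\tau_{\boldsymbol z,d}-m\|^2\ge c\min\{b_{d_0}^\tau(m)^2,\ d_0^s/n\}.$$

*Proof.* Put $t_q=(q^s/n)^{1/2}$. Let $d_1$ be the least integer $\ge d_0$ with $b:=b^\tau_{d_1}(m)\le c_1t_{d_1}$, where the small constant $c_1$ is fixed at the end. For $d\le d_0$ the error is at least $b^\tau_{d_0}(m)$. For $d_0\le d<d_1$ it is at least $c_1t_{d_0}$. It remains to treat $d\ge d_1$.

Let $f^*\in\mathcal F^\tau_{d_1}$ satisfy $\|f^*-m\|=b$. Write $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$ for the empirical inner product and norm. For $q=2^ld_1$ with $l\ge0$ and $q^s\le n$, put
$$S_q=\sum_{I\in\mathcal I_{\lfloor q/2\rfloor}}|\langle\xi,p_I\rangle_n|,\qquad Z_q=\sup\{\langle\xi,f\rangle_n:\ f\in\mathcal H_{2q},\ \|f\|\le1\}.$$
At least $cq^s$ of the boxes have $\nu(I)\asymp q^{-s}$. For such a box, $T=n\langle\xi,p_I\rangle_n$ satisfies $\boldsymbol ET^2\asymp nq^{-s}$ and $\boldsymbol ET^4\le C(nq^{-s})^2$. Hölder's inequality gives $\boldsymbol E|T|\ge c(nq^{-s})^{1/2}$, so $\boldsymbol ES_q\ge ct_q$.

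Changing one observation changes $S_q$ by at most $C/n$, so $\operatorname{Var}S_q\le C/n$. Thus $S_q\ge ct_q$ outside an event of probability $Cq^{-s}$. A normalized signed sum of the $p_I$ then gives $\psi_q\in\mathcal F_q$ with $\langle\xi,\psi_q\rangle_n\ge c_2t_q$, where $c_2\le1$ is a constant.

We also have $\boldsymbol EZ_q^2=(2q+1)^s/n$, $\boldsymbol E\langle\xi,f^*\rangle_n^2\le4/n$ and $\boldsymbol E\|f^*-m\|_n^2=b^2$. Apply Markov's inequality and sum over $l$. If $d_*$ and $C_2$ are large, then with probability at least $1/2$ all the $\psi_q$ exist and
$$Z_q\le C_2t_q^2/t_{d_1}\ \text{ for all }q,\qquad|\langle\xi,f^*\rangle_n|\le c_2t_{d_1}/2,\qquad\|f^*-m\|_n^2\le10b^2.$$

On this event, let $d\in\mathcal D_n$ with $q\le d<2q$. Compare $\hat f=f^\tau_{\boldsymbol z,d}$ with $f_0=(1-a)f^*+a\psi_q\in\mathcal F_d^\tau$, where $a=c_2t_q/36$. By (1),
$$2Z_q\|\hat f-f^*\|\ge2\langle\xi,\hat f-f^*\rangle_n\ge2a\langle\xi,\psi_q-f^*\rangle_n-\|f_0-m\|_n^2\ge ac_2t_q-18a^2-20b^2.$$
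For small $c_1$, the right side is at least $c_2^2t_q^2/144$. Therefore $\|\hat f-f^*\|\ge c_2^2t_{d_1}/(288C_2)$. Taking $c_1$ smaller if necessary, we get $\|\hat f-m\|\ge c_1t_{d_1}\ge c_1t_{d_0}$. ∎

We next construct the examples. Put $\varphi_0(t)=0$, $\varphi_1(t)=t^2$ and $\varphi_2(t)=1-t$. Choose $j_1,\dots,j_s\in\{0,1,2\}$ and $0<\ell_1\le\dots\le\ell_s\le1$. For $x=(x^1,\dots,x^s)$ define
$$\varepsilon=\frac{\ell_1}{2s},\qquad V(x)=\sum_{i=1}^s\frac{\varphi_{j_i}(x^i)}{\ell_i},\qquad g=1+\varepsilon(1-V),\qquad m=\min\{g,1\}.\tag{3}$$
Then $\|g\|_{C^\alpha}\le2$ and $0\le m\le1$. Moreover,
$$\|g-m\|^2\le\varepsilon^2\nu\{V<1\}\le\ell_1^2\prod_i\ell_i^{j_i/2}.\tag{4}$$
Expansion in Legendre polynomials shows that a univariate polynomial $p$ of degree at most $d$, where $d\ge1$, satisfies
$$p(0)^2\le Cd\int_{-1}^1p^2,\qquad p(1)^2\le Cd^2\int_{-1}^1p^2.\tag{5}$$
Thus a polynomial cannot remove the excess of $g$ over 1 on as thin a set as truncation does.

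*Proof of Theorem 2.* We obtain each term of $\Psi$ separately.

Take $2(d+1)^s$ disjointly supported translates of a smooth bump of width $c/d$ and height $c'd^{-\alpha}$. For small $c'$, all their signed sums lie in $\Theta(0)$. For random signs, projection onto $\mathcal H_d$ retains on average at most half of the squared norm. This gives the term $d^{-2\alpha}$.

The functions $\eta\sin(Lx^1)$, with $L\to\infty$, give the term $\eta^2$.

Now let $1\le j\le2s$. We may assume $\eta>0$, and also $d\ge2$ because $\Psi(1,\eta)\asymp1$. In (3) choose $\sum j_i=j$ and all $\ell_i=\eta^{4/(4+j)}$. Then $m\in\Theta(\eta)$ by (4). If $\tau\le\varepsilon/2$ and $f\in\mathcal F_d^\tau$, the polynomial $g-f\in\mathcal H_d$ is at least $\varepsilon/2$ on $\{V=0\}$. Apply (5) in each variable with $j_i\ne0$, and integrate over the others. This gives $\varepsilon^2\le Cd^j\|g-f\|^2$, whence
$$b_d^\tau(m)\ge c\,d^{-j/2}\eta^{4/(4+j)}-\eta.\tag{6}$$
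Since $\sup_{\Theta(\eta)}b_d\ge c\eta$ is already known, (6) with $\tau=0$ yields the $j$th term. This proves (a).

Part (b) follows from (a), (2) and Lemma 2 with $d_0=d_n$. ∎

*Proof of Corollary 1.* Substitution gives $r_n(\eta_n)\asymp n^{-\kappa}$. The entry $j=0$ of the minimum equals $2\alpha/(2\alpha+s)$. An entry $j\ge1$ is smaller exactly when $j+8\alpha/(4+j)<2\alpha$, that is, when $4+j<2\alpha$. Such a $j$ exists if and only if $\alpha>5/2$. For $j=\lfloor2\sqrt s\rfloor$ the entry is less than $(j+4s/(4+j))/s\le4/\sqrt s$.

The minimax lower bound is classical and holds already on $\mathcal P(0)$; see [1, 3]. It is attained by Theorem 1 if $\alpha\le5/2$, and by Proposition 1 otherwise. ∎

*Proof of Theorem 3.* Fix $K\ge1$ and let $d_0=\lceil K/\delta_n\rceil$, so that $d_0^s/n\ge K^s\eta_n^2$. By Lemma 2 it suffices to find, for all large $n$, a function $m\in\Theta(\eta_n)$ with $b_{d_0}^{\tau_n}(m)\ge K\eta_n$.

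If $\alpha>s+2$, then $\tau_n^*=\eta_n^{2/(s+2)}$, and (6) applies with $j=2s$ for large $n$. This suffices because $s+2\alpha/(s+2)<\alpha$.

If $5/2<\alpha\le s+2$, then $\tau_n^*=\delta_n^2$. Since $s\ge2$, we can choose $j_1\in\{1,2\}$ with
$$j_1<2\alpha-4\le j_1+2(s-1).$$
Let $\ell_1=\zeta\delta_n^2$ with a fixed $\zeta\in(0,1)$. For $i\ge2$ let $j_i=2$ and $\ell_i=\ell$, where $\ell_1^{2+j_1/2}\ell^{s-1}=\eta_n^2$. The choice of $j_1$ ensures $\ell_1\le\ell\le1$ for large $n$. Then (3) and (4) give $m\in\Theta(\eta_n)$.

On the slice $\varphi_{j_1}(x^1)=0$, we have $V\le1/2$ on a set of $(s-1)$-dimensional measure at least $c\ell^{s-1}$. For large $n$, every $f\in\mathcal F_{d_0}^{\tau_n}$ satisfies $g-f\ge\varepsilon/4$ there. By (5),
$$\|g-f\|^2\ge c\,\ell_1^2\ell^{s-1}d_0^{-j_1}\ge c\,\eta_n^2(4\zeta K^2)^{-j_1/2}.$$
For small $\zeta$ this exceeds $(K+1)^2\eta_n^2$, as required. ∎

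**Remark 1.** The Jackson operator of order $k$ in [6] has the form
$$(Q_df)(\cos u)=f(\cos u)-\int_{[-\pi,\pi]^s} K_d(t)\sum_{l=0}^k(-1)^l\binom klf(\cos(u+lt))\,dt,$$
where $K_d$ is a probability density with $k$th absolute moment $O(d^{-k})$. Let $k\ge3$, and take the example in (6) with $j=1$ and $\eta=d^{-3}$.

We have $\|Q_dg-g\|_\infty=O(d^{-3})$. The function $g-m$ depends on one variable and is supported near its origin, so $(g-m)\circ\cos$ has $L_2$ norm $O(d^{-3})$. In the variable $u$, the operator has $L_2$ norm at most $2^k$. Therefore
$$\|Q_d(m)-m\|=O(d^{-3}),\qquad\text{whereas}\qquad b_d(m)\ge cd^{-29/10}$$
for large $d$. Fixing such a $d$ and letting $n\to\infty$ contradicts Theorem 1 of [6], with any constant in place of 3. The step that fails is the inclusion $Q_d(m)\in\mathcal F_d$. The upper rate in [6] for exactly smooth $m$ remains valid with a suitable degree, since a uniform approximant can be rescaled into $\mathcal F_d$.

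## 4 Conclusions

For uniform inputs and bounded outputs, Theorems 1 and 2 give
$$c\,r_n(\eta)\le\sup_{\mathcal P(\eta)}\boldsymbol E\min_{d\in\mathcal D_n}\|f_{\boldsymbol z,d}-m\|^2\le\min_{d\in\mathcal D_n}\sup_{\mathcal P(\eta)}\boldsymbol E\|f_{\boldsymbol z,d}-m\|^2\le C\,r_n(\eta)$$
for $n\ge n_0$, uniformly in $0\le\eta\le1$. The two sides have the same order, with no logarithmic gap. The algorithm of [6] tolerates a perturbation of minimax size exactly up to smoothness $5/2$. Beyond that point, imposing the true bound costs a power of $n$. For $s\ge2$, the relaxation needed to remove this cost has order $\tau_n^*$.

As usual in worst-case bounds, the unfavourable regression function depends on $n$. We have not treated degrees outside $\mathcal D_n$, where the minimizer need not be unique. It would be interesting to find the corresponding formula for input densities that vanish or are unbounded.

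## References

1. Stone C J. Optimal global rates of convergence for nonparametric regression. Ann Statist, 1982, 10: 1040–1053
2. Cucker F, Smale S. On the mathematical foundations of learning. Bull Amer Math Soc, 2002, 39: 1–49
3. DeVore R, Kerkyacharian G, Picard D, et al. Approximation methods for supervised learning. Found Comput Math, 2006, 6: 3–58
4. Györfi L, Kohler M, Krzyżak A, et al. A Distribution-Free Theory of Nonparametric Regression. New York: Springer, 2002
5. Mourtada J, Vaškevičius T, Zhivotovskiy N. Distribution-free robust linear regression. Math Stat Learn, 2021, 4: 253–292
6. Xu Z B, Zhang Y Q, Cao F L. Estimation of convergence rate for multi-regression learning algorithm. Sci China Inf Sci, 2012, 55: 701–713
7. Koltchinskii V. Local Rademacher complexities and oracle inequalities in risk minimization. Ann Statist, 2006, 34: 2593–2656
8. Després B. Polynomials with bounds and numerical approximation. Numer Algorithms, 2017, 76: 829–859
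9. Kirby R C, Shapero D. High-order bounds-satisfying approximation of partial differential equations via finite element variational inequalities. arXiv:2311.05880
10. Hu Y K, Kopotun K A, Yu X M. On positive and copositive polynomial and spline approximation in $L_p[-1,1]$, $0<p<\infty$. J Approx Theory, 1996, 86: 320–334
11. Hu Y K, Kopotun K A, Yu X M. Constrained approximation in Sobolev spaces. Canad J Math, 1997, 49: 74–99
12. Al-Ghattas O. Risk reversal for least squares estimators under nested convex constraints. arXiv:2601.16041
13. Cannarsa P, Sinestrari C. Semiconcave Functions, Hamilton–Jacobi Equations, and Optimal Control. Boston: Birkhäuser, 2004
14. Caffarelli L A, Cabré X. Fully Nonlinear Elliptic Equations. Providence: American Mathematical Society, 1995
15. Yomdin Y, Comte G. Tame Geometry with Application in Smooth Analysis. Berlin: Springer, 2004
16. Kurdyka K, Parusiński A. Quasi-convex decomposition in o-minimal structures. Application to the gradient conjecture. Adv Stud Pure Math, 2006, 43: 137–177
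17. van den Dries L. Tame Topology and O-minimal Structures. Cambridge: Cambridge University Press, 1998

## Appendix

### 1 The negative part of a smooth function

Write $G_-=\max\{-G,0\}$. In this section $G$ is a function on $\mathbb R^N$, supported in a fixed ball, with
$$\|G\|_{C^\alpha}\le C,\qquad\int G_-^2\le C\eta^2.\tag{A1}$$
We shall take $N=2s$. A number is called *dyadic* if it is an integer power of two. For dyadic $h$, let $\mathcal Q_h$ be the grid of closed cubes of side $h$. For $Q\in\mathcal Q_h$, put $\varepsilon_Q=\max_QG_-$, and let $3Q$ be the concentric cube of side $3h$.

**Proposition A1.** Under (A1), for dyadic $h\le1$,
$$h^N\sum_{Q\in\mathcal Q_h}\varepsilon_Q^2\le C\Big(h^{2\alpha}+\sum_{j=0}^Nh^j\eta^{8/(4+j)}\Big).$$

Averaging second differences over a ball gives, for all $\alpha>0$ and $r>0$,
$$G_-(x)\le Cr^{\min\{\alpha,2\}}+Cr^{-N/2}\|G_-\|_{L_2(B(x,r))}.\tag{A2}$$
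With $r=h$, this proves the proposition for $\alpha\le2$. For the rest of this section let $\gamma=\alpha-2>0$.

Denote the singular values of $D^2G(x)$ by $\sigma_1(x)\ge\dots\ge\sigma_N(x)$. For $Q\in\mathcal Q_h$ define
$$\Lambda_i(Q)=\max\{\sigma_i(x):\ x\in3Q,\ |\nabla G(x)|\le h\sigma_i(x)\},$$
with value zero if there is no such $x$. Then $\Lambda_1(Q)\ge\dots\ge\Lambda_N(Q)$.

The first lemma shows that the negative set can be thin only when some of these numbers are large. Its proof uses the Hopf–Lax formula [13], in the spirit of the touching paraboloids of the Alexandrov–Bakelman–Pucci estimate [14].

**Lemma A1.** Let $K=(2\cdot3^N)^{1/2}$. If $\varepsilon_Q>0$ and $\max_{3Q}G_-\le K\varepsilon_Q$, then
$$h^N\varepsilon_Q^2\le C\prod_{i=1}^N\Big(1+\frac{h^2\Lambda_i(Q)}{\varepsilon_Q}\Big)^{1/2}\int_{3Q}G_-^2.$$

*Proof.* Put $a_i=h^2\Lambda_i(Q)/\varepsilon_Q$, and choose $x_0\in Q$ with $G(x_0)=-\varepsilon_Q$. On the closed unit ball $B$ set
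$$\tilde G(x)=G(x_0+hx)/\varepsilon_Q,\qquad u(x)=\tilde G(x)+K|x|^2.$$
Then $u\ge-K$, $u(0)=-1$, and $u\ge0$ on $\partial B$. For $0<t\le1$ and $y\in\mathbb R^N$ define
$$u_t(y)=\min_{x\in B}\Big\{u(x)+\frac{|x-y|^2}{2t}\Big\},\qquad F(t)=\int(u_t)_-^2\,dy.$$
The function $u_t(y)$ is locally Lipschitz in $(t,y)$ and satisfies $\partial_tu_t=-|\nabla u_t|^2/2$ almost everywhere. Also, $u_t-|y|^2/(2t)$ is concave. Hence $u_t$ is twice differentiable almost everywhere, and its distributional Laplacian is a measure with nonpositive singular part.

Suppose that $u_t(y)<0$, and let $x$ be a minimizer. Then $x$ is interior to $B$, $|x-y|\le\sqrt{2Kt}$, and $\nabla u(x)=(y-x)/t$. Thus $|\nabla\tilde G(x)|\le Ct^{-1/2}$. By the definition of $\Lambda_i$, the $i$th singular value of $D^2\tilde G(x)$ is either at most $a_i$ or less than $|\nabla\tilde G(x)|$. Let $H$ be the positive part of the matrix $D^2u(x)$. Its $i$th largest eigenvalue is therefore at most $a_i+Ct^{-1/2}$.

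Use the competitor $x+(I+tH)^{-1}w$ in the definition of $u_t(y+w)$, and expand to second order in $w$. At points of twice differentiability this gives $D^2u_t(y)\preceq H(I+tH)^{-1}$. Consequently, in the sense of measures on the open set $\{u_t<0\}$,
$$\Delta u_t\le\mu(t):=\sum_{i=1}^N\frac{a_i}{1+ta_i}+Ct^{-1/2}.$$

The function $v=(u_t)_-$ is Lipschitz with compact support, and $F$ is locally Lipschitz. For almost every $t$,
$$F'(t)=\int v|\nabla v|^2=-\frac12\int\nabla(v^2)\cdot\nabla u_t=\frac12\int v^2\,d(\Delta u_t)\le\frac12\mu(t)F(t).$$
Integration gives $F(1)\le C\prod_i(1+a_i)^{1/2}F(t)$.

Since $u_1(y)\le-1+|y|^2/2$, we have $F(1)\ge c$. On the other hand, $v(y)$ is at most the maximum of $u_-$, extended by zero, within distance $\sqrt{2Kt}$ of $y$. Hence
$$\limsup_{t\to0}F(t)\le\int_Bu_-^2\le\varepsilon_Q^{-2}h^{-N}\int_{3Q}G_-^2.\qquad∎$$

We next count the cubes on which the $\Lambda_i$ are large. Counting near-critical points through local Taylor polynomials is Yomdin's method [15]. We combine it with the following decomposition.

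**Lemma A2** [16, Section 1]. Every semialgebraic set $S\subset\mathbb R^a\times\mathbb R^b$ is a finite union of semialgebraic sets $S^l$ with the following property. For every $p\in\mathbb R^a$, any two points $y,y'$ of the fibre $S^l_p$ can be joined within that fibre by an arc of length at most $C(b)|y-y'|$.

For dyadic $\lambda$, let $R(\lambda)$ be the largest dyadic number not exceeding $c_3\lambda^{1/\gamma}$. Let $\omega(\lambda)$ be the total volume of those cubes of $\mathcal Q_{R(\lambda)}$ that contain a point with $\lambda/2<\sigma_1\le\lambda$.

**Lemma A3.** If the constant $c_3$ is small enough, the following statements hold.

(a) Let $J\in\mathcal Q_{R(\lambda)}$, let $r\le R(\lambda)$ be dyadic, and let $1\le i\le N$. The set
$$Z=\{x\in J:\ \sigma_i(x)>\lambda/2,\ |\nabla G(x)|\le\lambda r\}$$
meets at most $C(R(\lambda)/r)^{N-i}$ cubes of $\mathcal Q_r$.

(b) $\sum_\lambda\omega(\lambda)\le C$.

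*Proof.* We first prove a claim about polynomials $P$ of total degree at most $k$. The set where the $i$th singular value of $D^2P$ is at least 1 can be covered by $C$ sets, on each of which
$$|x-x'|\le C\big(|\nabla P(x)-\nabla P(x')|+|\pi(x-x')|\big)\tag{A3}$$
for some orthogonal projection $\pi$ of rank $N-i$. Here $C$ depends only on $N$ and $k$.

Fix a finite $1/4$-net of such projections in the operator norm. For $\pi$ in the net put
$$T(x)=(\nabla P(x),\pi x),\qquad S_\pi=\{x:\ |DT(x)v|\ge|v|/2\text{ for all }v\}.$$
These sets cover the set in the claim. Indeed, take $\pi$ near the projection onto the $N-i$ least singular directions of $D^2P(x)$. Then $|v|\le|D^2P(x)v|+|\pi v|+|v|/4$, which implies $x\in S_\pi$.

Near each point of $S_\pi$ we have $|x-x'|\le3|T(x)-T(x')|$. The fibres of $T|_{S_\pi}$ are therefore discrete and semialgebraic, hence finite. Apply cylindrical cell decomposition [17, Chapter 3] to $\{(P,T(x),x):x\in S_\pi\}$, identifying $P$ with its coefficients. It expresses this set as a finite union of graphs of continuous semialgebraic maps $x=\phi(P,y)$. Split their domains by Lemma A2, with $P$ as the parameter. The map $\phi(P,\cdot)$ is a continuous right inverse of $T$ with values in $S_\pi$, so it increases the length of an arc by a factor of at most 3. This proves (A3).

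Now let $P$ be the Taylor polynomial of $G$ of degree $k$ at the centre of $J$, and write $R=R(\lambda)$. On $J$,
$$\|D^2(G-P)\|_{\rm op}\le CR^\gamma\le c_4\lambda,$$
where $c_4\le1/16$ can be made as small as we wish by the choice of $c_3$.

For (a), apply the claim to $4P/\lambda$. If $x,x'\in Z$, then
$$|\nabla P(x)-\nabla P(x')|\le2\lambda r+c_4\lambda|x-x'|.$$
For small $c_4$, (A3) gives $|x-x'|\le C(r+|\pi(x-x')|)$ on each of the pieces of $Z$. Since $\pi J$ is covered by $C(R/r)^{N-i}$ sets of diameter $r$, (a) follows.

For (b), let $J$ be a cube counted by $\omega(\lambda)$. Then $\max_J\|D^2P\|_{\rm op}\ge(1/2-c_4)\lambda$. By Markov's inequality for polynomials, $\|D^2P\|_{\rm op}$ is at least half of this maximum on some ball of radius $cR$ inside $J$. On this ball $\sigma_1\ge\lambda/8$. Let $B_J$ be the concentric ball of half the radius.

If $\lambda'/\lambda$ is below a suitable constant, a cube counted by $\omega(\lambda')$ has diameter less than the radius of $B_J$ and contains a point with $\sigma_1<\lambda/8$. Such a cube misses $B_J$. Hence the balls $B_J$, over all $\lambda$, have bounded overlap. They all lie in the support of $G$, which proves (b). ∎

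*Proof of Proposition A1.* If $\max_{3Q}G_->K\varepsilon_Q$, then $\varepsilon_Q^2\le K^{-2}\sum_{Q'\subset3Q}\varepsilon_{Q'}^2$. Such cubes contribute at most half of the whole sum, and we discard them. Cubes with $\varepsilon_Q\le C_1h^\alpha$ contribute at most $Ch^{2\alpha}$, and we discard them too. Here $C_1\ge1$ is a large constant.

Assign to each remaining cube a *type* $(j,\varepsilon,\lambda_1,\dots,\lambda_j)$. The integer $j$ counts the indices with $\Lambda_i(Q)>\varepsilon_Q/h^2$. The other entries are the dyadic numbers satisfying
$$\varepsilon/2<\varepsilon_Q\le\varepsilon,\qquad\lambda_i/2<\Lambda_i(Q)\le\lambda_i\quad(i\le j).$$
By Lemma A1, all cubes with $j=0$ together contribute at most $C\eta^2$.

Fix a type with $j\ge1$. Let $W$ be its contribution to $h^N\sum\varepsilon_Q^2$, and put $\Pi=\lambda_1\cdots\lambda_j$. Lemma A1 gives
$$W\le C\eta^2h^j\varepsilon^{-j/2}\Pi^{1/2}.\tag{A4}$$

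We obtain a second bound by counting. Put $R_i=R(\lambda_i)$ for $i\le j$, and $R_{j+1}=h$. Since $\lambda_j\ge C_1h^\gamma$, we have $R_1\ge\dots\ge R_{j+1}$ when $C_1$ is large. Let $E$ be the union of the cubes $3Q$ over the given type, and let $n_i$ be the number of cubes of $\mathcal Q_{R_i}$ that meet $E$.

For each $i\le j$, each of these cubes $3Q$ contains a point with $\lambda_i/2<\sigma_i\le\lambda_i$ and $|\nabla G|\le\lambda_ih$. The case $i=1$ gives $n_1\le C\omega(\lambda_1)R_1^{-N}$. Lemma A3(a), applied with $r=R_{i+1}$ in each of the $n_i$ cubes, gives
$$n_{i+1}\le Cn_i(R_i/R_{i+1})^{N-i},$$
because every point of $E$ is within distance $Ch$ of one of the points just described. Multiplying these inequalities, we find $n_{j+1}h^N\le C\omega(\lambda_1)\prod_{i\le j}(h/R_i)$. Therefore
$$W\le C\omega(\lambda_1)\,\varepsilon^2h^j\,\Pi^{-1/\gamma}.\tag{A5}$$

Suppose first that $j<2\gamma$. Use $\omega\le C$ and sum the minimum of (A4) and (A5) over dyadic $\varepsilon$. The result is at most
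$$Ch^j\eta^{8/(4+j)}\,\Pi^{(2-j/\gamma)/(4+j)}.$$
The exponent of $\Pi$ is positive and the $\lambda_i$ are bounded above. Summation over the $\lambda_i$ therefore gives $Ch^j\eta^{8/(4+j)}$.

Suppose next that $j\ge2\gamma$. Write $\lambda_i=t_i\varepsilon/h^2$, where $t_i\ge1$ is dyadic. Since $\varepsilon\ge h^\alpha$, (A5) gives
$$W\le Ch^{2\alpha}\Big(\frac\varepsilon{h^\alpha}\Big)^{2-j/\gamma}\omega\Big(\frac{t_1\varepsilon}{h^2}\Big)\prod_{i\le j}t_i^{-1/\gamma}\le Ch^{2\alpha}\,\omega\Big(\frac{t_1\varepsilon}{h^2}\Big)\prod_{i\le j}t_i^{-1/\gamma}.$$
Sum first over $\varepsilon$, using Lemma A3(b), and then over the $t_i$. The total is at most $Ch^{2\alpha}$. ∎

### 2 Proofs of Theorem 1 and Proposition 1

We first transfer the problem from $X$ to $\mathbb R^{2s}$. Doubling the dimension accounts for the finer resolution of polynomials near the boundary.

**Lemma A4.** Let $m\in\Theta(\eta)$, $0\le\tau\le1$ and $N=2s$, and let $d$ exceed a suitable constant. There are a dyadic $h\asymp1/d$ with $h\le1$ and a function $G$ satisfying (A1) such that
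$$b_d^\tau(m)^2\le C\Big(\eta^2+h^{2\alpha}+h^N\sum_{Q\in\mathcal Q_h}(\varepsilon_Q-\tau)_+^2\Big).$$

*Proof.* Let $g$ be as in Definition 1, and let $q=1/h\ge2$ be dyadic. By the classical Jackson theorem there is $P\in\mathcal H_q$ with $\|P-g\|_\infty\le Ch^\alpha$. With the polynomials of Lemma 1, put
$$v_I=\max_I(|P|-1-\tau)_+,\qquad U=\sum_{I\in\mathcal I_q}v_Ip_I.$$
On $X$ we have $|P|\le1+\tau+U$ and $0\le U\le L$ for a constant integer $L$. The polynomial $f=P(1-U/L)^L$ belongs to $\mathcal H_{(2L+1)q}$ and satisfies
$$|f|\le(1+\tau+U)e^{-U}\le1+\tau,\qquad|f-P|\le CU.$$
Choose $q\asymp d$ with $(2L+1)q\le d$. The Cauchy–Schwarz inequality gives $U^2\le C\sum v_I^2p_I$. Hence
$$b_d^\tau(m)^2\le C\Big(\eta^2+h^{2\alpha}+\sum_I\nu(I)\max_I(|g|-1-\tau)_+^2\Big).$$
Each box lies in an orthant, because $q$ is even. After reflections and a change of the sign of $g$ and $m$, it suffices to bound the sum over $I\subset[0,1]^s$, with $g$ in place of $|g|$. This loses a factor of at most $2^{s+1}$.

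For $w=(w_1,\dots,w_s)\in(\mathbb R^2)^s$ let $\Phi(w)=(\cos|w_1|,\dots,\cos|w_s|)$. This map is smooth. On $\{\max|w_i|\le3\}$ it carries Lebesgue measure to a measure comparable to $\nu$ on its image, because $\theta\asymp\sin\theta$ on $[0,3]$. Take a smooth $\chi$ with $0\le\chi\le1$, supported in this set and equal to 1 on $\{\max|w_i|\le2\}$. Put
$$G=\chi\cdot(1-g\circ\Phi).$$
Since $(g-1)_+\le|g-m|$, condition (A1) holds.

A box $I\subset[0,1]^s$ is the image of a product $\tilde I$ of annuli or discs in $\{\max|w_i|\le\pi/2\}$. The sets $\tilde I$ have disjoint interiors and volume comparable to $\nu(I)$. Given $w\in\tilde I$ and $x\in I$, radial motion gives $w'\in\tilde I$ with $\Phi(w')=x$ and $|w-w'|\le Ch$. The sum in question is therefore at most
$$C\int\sup_{|w'-w|\le Ch}(G_-(w')-\tau)_+^2\,dw\le Ch^N\sum_Q(\varepsilon_Q-\tau)_+^2.\qquad∎$$

The estimate of the sample error is known [7]. We recall its proof.

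**Lemma A5.** For $d\in\mathcal D_n$ and $0\le\tau\le1$,
$$\boldsymbol E\|f^\tau_{\boldsymbol z,d}-m\|^2\le b_d^\tau(m)^2+Cd^s/n.$$

*Proof.* Let $f^*$ be the projection of $m$ onto the convex set $\mathcal F_d^\tau$. For $f$ in this set put
$$\mathcal L(f)=\boldsymbol E\{(f(x)-y)^2-(f^*(x)-y)^2\}=\|f-m\|^2-b_d^\tau(m)^2\ge\|f-f^*\|^2,$$
and let $\mathcal L_{\boldsymbol z}$ be the empirical version of $\mathcal L$. If $\mathcal L(f^\tau_{\boldsymbol z,d})\ge r^2$, convexity gives an $f$ between $f^*$ and $f^\tau_{\boldsymbol z,d}$ with $\mathcal L(f)=r^2$ and $\mathcal L_{\boldsymbol z}(f)\le0$. In that case
$$Y_r:=\sup\{\mathcal L(f)-\mathcal L_{\boldsymbol z}(f):\ f\in\mathcal F_d^\tau,\ \|f-f^*\|\le r\}\ge r^2.$$
Symmetrization, contraction and expansion in an orthonormal basis of $\mathcal H_d$ give $\boldsymbol EY_r\le Cr\sqrt{d^s/n}$. By Talagrand's inequality,
$$Y_r\le C\big(r\sqrt{(d^s+u)/n}+u/n\big)$$
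with probability at least $1-e^{-u}$. Taking $r^2$ to be a large multiple of $(d^s+u)/n$ shows that $\mathcal L(f^\tau_{\boldsymbol z,d})\le C(d^s+u)/n$ with the same probability. Integration over $u$ finishes the proof. ∎

*Proof of Theorem 1.* For bounded $d$, part (a) follows from $b_d(m)\le1$. For the other $d$ it follows from Lemma A4 with $\tau=0$ and Proposition A1. Part (b) follows from (a), Lemma A5 and (2). ∎

*Proof of Proposition 1.* Apply Lemma A4 with $\eta=\eta_n$, so that $h\asymp\delta_n$, and take $C_*$ large.

If $\tau\ge C_*\delta_n^2$, then (A2) with $r=h$ gives $h^N(\varepsilon_Q-\tau)_+^2\le C\int_{3Q}G_-^2$ for every $Q$. If $\tau\ge C_*\eta_n^{2/(s+2)}$, then (A2) with $r=\eta_n^{1/(s+2)}$ gives $\varepsilon_Q\le\tau$ for every $Q$.

In both cases $b_d^\tau(m)^2\le C\eta_n^2$. Since $d^s/n\asymp\eta_n^2$, Lemma A5 completes the proof. ∎
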